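# Discrimination-free Pricing from Privatized Attributes Reveals the Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Insurers are asked to remove the influence of sensitive attributes from their prices, and are also restricted from learning those attributes. Local privatization appears to meet both demands. However, an observer who learns the conditional law of the sensitive attribute given the rating factors holds the best possible proxy for it. We ask whether any local protocol can produce the discrimination-free price while concealing this proxy, and prove that none can.

If the price has root mean squared error $\alpha$, the reports determine the proxy with mean squared error $O(\alpha)$ when they are linked to claims, and $O(1/\log(1/\alpha))$ in all cases. The bounds hold for every mechanism, privacy level, sample size and pattern of interaction. Both are sharp for three or more groups. The second follows from a general theorem: a local protocol that learns a rational function of the population distribution also learns every linear factor of its denominator. We further determine how much information a local protocol must disclose to estimate any rational target. It stays within a constant of what a trusted curator discloses exactly when the target is a function of a single mean.

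## 1 Introduction

A price that ignores a sensitive attribute $D$ may still discriminate, because the rating factors $X$ predict $D$. The discrimination-free price of Lindholm et al. (2022) removes this effect by replacing $\mathbb P(D\mid X)$ with fixed weights. Zhang, Liu & Shi (2025) showed how to train this price when only a randomized response of $D$ is available. The noisy attributes are held by a third party or, in one variant, by the insurer itself.

Randomized response protects each report, but the reports together estimate $\mathbb P(D\mid X)$. We call this conditional law the *proxy*. It gives the optimal rule for guessing the attribute of any applicant, including one who never reported it. A trusted curator with the true data could announce the price alone, which does not determine the proxy. It is natural to hope that a better mechanism, perhaps an interactive one, could do the same without a curator.

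We study this question in two scenarios:

1. **Linked reports:** the observer can match each report with the policyholder's claim, as in Zhang, Liu & Shi (2025).
2. **Arbitrary reports:** claims may be hidden as well, and the protocol is unrestricted.

There are three contributions.

1. We prove that the proxy is revealed in both scenarios, and find the optimal rates (Theorem 4.1 and Corollary 4.4). The matching protocols are locally private and use the usual $O(\alpha^{-2})$ policyholders.
2. We identify a general cause: linear factors of a denominator cannot be concealed (Theorem 4.3). This also applies to fairness audits and treatment effects. The proof rests on a dilation inequality for the posteriors of fully interactive protocols (Lemma 4.2).
3. We classify all rational targets by the information that must be disclosed to estimate them (Theorem 4.5).

## 2 Background and Related Work

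### 2.1 Fairness and Privacy in Machine Learning

Lamy et al. (2019) and Mozannar et al. (2020) train fair classifiers from noisy attributes. Kilbertus et al. (2018) use secure computation instead. Ferry et al. (2023) exploit a model's fairness to reconstruct attributes in its training set. Kawamoto & Murakami (2019) and Zhang, Ohrimenko & Cummings (2022) design mechanisms that hide properties of a distribution. Our question is which properties no local protocol can hide once it has computed a given target.

The literature on locally private estimation of nonlinear functionals studies error as a function of sample size (Butucea et al., 2023; Duchi & Ruan, 2024; Issartel, 2026; Kormos & van der Vaart, 2026). Many of its estimators learn nuisance parameters along the way. We are not aware of an earlier result showing that such learning is unavoidable when samples and interaction are unlimited. Our protocols include the fully interactive ones of Joseph et al. (2019).

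### 2.2 Fairness in Insurance Pricing

Lindholm et al. (2022) trace indirect discrimination to the weights $\mathbb P(D\mid X)$ in the unawareness price. Zhang, Liu & Shi (2025) prove risk bounds for group-specific models trained on privatized attributes, and list other privacy mechanisms as a direction for future work. The impossibility results below cover all local mechanisms at once.

### 2.3 Origins of the Techniques

Measuring what a protocol reveals beyond its output goes back to Kushilevitz (1992) and Bar-Yehuda et al. (1993). Convex level sets are central to property elicitation (Lambert et al., 2008; Frongillo & Kash, 2021). Here they are not enough to prevent leakage: a ratio of means is elicitable and still reveals its denominator.

Lai & Robbins (1979, 1981) showed that stochastic approximation schemes accumulate information of order $\log n$ about the slope. Our logarithmic construction uses their observation. The converse for all protocols is new. Our two-round construction is a one-step estimator, as in Duchi & Ruan (2024).

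Treating log-concave posteriors as a martingale is familiar from stochastic localization (Eldan, 2013). That disjoint thin tubes can overlap heavily once extended is familiar from Besicovitch sets (Fefferman, 1971). Lemma 4.2 limits this overlap for the tubes that a protocol can generate.

## 3 Preliminaries & Problem Formulation

Fix a rating cell $X=x$. Let $D\in[K]$ with $K\ge2$, and let $Y\in\{0,1\}$ indicate a claim. Write
$$a_d=\mathbb P(D=d,Y=1\mid X=x),\qquad b_d=\mathbb P(D=d,Y=0\mid X=x).$$

**Definition 3.1 (Proxy and prices).** The *proxy* is $\mathbf e=(e_d)_{d\in[K]}$, where $e_d=a_d+b_d$. The *best-estimate prices* are $\mu_d=a_d/e_d$, and the *unawareness price* is $\mu=\sum_d a_d$. For fixed positive weights $p_d$ summing to one, the *discrimination-free price* is
$$h^*=\sum_d p_d\mu_d .$$

The insurer knows $\mu$, so $\theta=(a,b)$ ranges over an affine space of dimension $2K-2$. In the *pricing model*, $\theta$ is uniform on $\Theta_a\times\Theta_b$. The two factors are arbitrary $(K-1)$-dimensional compact convex sets on which all coordinates are positive. After a shift of the origin, this is a case of the following model.

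**Definition 3.2 (Population model).** Records have law $dP_\theta=(1+\langle\phi,\theta\rangle)\,dP_0$. The map $\phi$ takes values in $\mathbb R^k$ and is bounded, with mean zero and nonsingular covariance under $P_0$. The parameter $\theta$ is uniform on a compact convex set $\Theta$ with $0$ in its interior, on which $1+\langle\phi,\theta\rangle$ is bounded away from zero. A *rational target* is a nonconstant ratio of polynomials $\psi=N/Q$, where $Q$ has no zero on $\Theta$.

Population means are exactly the affine functions of $\theta$.

**Definition 3.3 (Local protocol).** Users hold records $Z_1,\dots,Z_n$ that are i.i.d. given $\theta$. The transcript starts with public coins. At each of finitely many steps, the transcript selects a user. She appends a message whose law depends on her record and the transcript. A user may speak many times. The final transcript is $\Pi$.

A protocol is *linked* if every user first publishes her $Y_i$. It has *$r$ rounds* if users speak once, in $r$ batches, with each batch and its randomizers chosen before that batch speaks.

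The impossibility results assume no privacy constraint. All our constructions are $\epsilon$-locally differentially private ($\epsilon$-LDP), for any fixed $\epsilon>0$: changing a user's record changes the probability of her message by a factor of at most $e^\epsilon$. In the linked case this protection applies to $D$.

**Definition 3.4 (Accuracy and information cost).** Let $\operatorname{mmse}(f)=\mathbb E|f(\theta)-\mathbb E[f(\theta)\mid\Pi]|^2$. A protocol is *$\alpha$-accurate* for $\psi$ if $\operatorname{mmse}(\psi)\le\alpha^2$. The *information cost* $\mathrm{IC}_\alpha(\psi)$ is the infimum of the mutual information $I(\theta;\Pi)$ over such protocols.

A protocol with worst-case mean squared error $\alpha^2$ is $\alpha$-accurate. Throughout, $\alpha$ is sufficiently small. Positive constants $c,C$ may change from line to line. They depend only on the model and the target, and in constructions also on $\epsilon$. They never depend on the protocol.

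## 4 What Discrimination-free Pricing Reveals

### 4.1 Pricing with Linked Reports

**Theorem 4.1.** *In the pricing model, every linked protocol that is $\alpha$-accurate for $h^*$ satisfies*
$$\operatorname{mmse}(\mathbf e)\le C\alpha .$$
*For $K\ge3$, there is a linked, two-round, $\epsilon$-LDP protocol with $O(\alpha^{-2})$ users that is $\alpha$-accurate and has $\operatorname{mmse}(\mathbf e)\ge c\alpha$.*

**Remark.** Linkage makes $a$ and $b$ independent under the posterior. The price is strictly concave in $a$ and strictly convex in $b$, so it can be nearly constant only on a small product set. Without linkage this obstruction disappears: for $K\ge3$, the level sets of $h^*$ contain segments along which the proxy varies.

### 4.2 Pricing with Arbitrary Reports

By Bayes' rule and induction, the records remain independent given $\theta$ and the transcript $\mathcal F_t$ at time $t$. Each step changes only the speaker's conditional law. Put
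$$v_{i,t}=\mathbb E_0[\phi(Z_i)\mid\mathcal F_t],\qquad \ell_{i,t}(z)=1+\langle v_{i,t},z\rangle\quad(z\in\mathbb R^k),$$
where $\mathbb E_0$ refers to $\theta=0$. We omit $t$ at the final time. The likelihood ratio of $\Pi$ and its information matrix are
$$L(\theta)=\prod_i\ell_i(\theta),\qquad J=I+\sum_i v_iv_i^\top. \tag{1}$$
Write $\|w\|_J^2=w^\top Jw$. The posterior is log-concave and typically has the shape of a unit ball in this norm (Lemma B.1). The next lemma controls the overlap of these balls when they are enlarged, even far outside the set of probability distributions.

**Lemma 4.2 (Dilation).** *For every local protocol and every $R\ge C$, there is an event $G$, possibly involving auxiliary randomness, with $\mathbb P(G^c)\le CR^{-2}$, such that for all $z\in\mathbb R^k$,*
$$\mathbb E\Big[\mathbf 1_G\,\mathbf 1\{\|z-\theta\|_J\le R\}\sqrt{\det J}\Big]\le e^{CR^2}. \tag{2}$$
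*For $r$-round protocols, the same holds with $\mathbb P(G^c)\le CrR^{-2}$ and right side $R^{Cr}$.*

**Theorem 4.3 (Denominators are revealed).** *Let $\psi=N/Q$ be a rational target. Let $e$ be a nonconstant affine function that divides $Q$ but not $N$. Every local protocol that is $\alpha$-accurate for $\psi$ satisfies*
$$\operatorname{mmse}(e)\le C\,\mathbb E\|\nabla e\|_{J^{-1}}^2\le \frac{C}{\log(1/\alpha)} .$$
*If the protocol has $r$ rounds, then also $\operatorname{mmse}(e)\le Cr\,\alpha^{c/r}$.*

**Remark.** Suppose that $\psi$ is known and $e$ is not. Then a moderate enlargement of the posterior reaches the hyperplane $e=0$. Since $\psi$ is nearly constant on the posterior, the enlargement can meet that hyperplane only where $N$ nearly vanishes. All such posteriors therefore pass through one very small set, which Lemma 4.2 forbids.

**Corollary 4.4.** *In the pricing model, the following hold for protocols that are $\alpha$-accurate for $h^*$.*

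1. *Every protocol has $\operatorname{mmse}(\mathbf e)\le C/\log(1/\alpha)$. Every $r$-round protocol has $\operatorname{mmse}(\mathbf e)\le Cr\alpha^{c/r}$.*
2. *For $K\ge3$, some $\epsilon$-LDP protocol with $O(\alpha^{-2})$ users has $\operatorname{mmse}(\mathbf e)\ge c/\log(1/\alpha)$. For each fixed $r$, some $r$-round $\epsilon$-LDP protocol has $\operatorname{mmse}(\mathbf e)\ge c_r\alpha^{2/r}$.*
3. *If $K=2$ and $h^*\ne\mu$ throughout $\Theta$, every protocol has $\operatorname{mmse}(\mathbf e)\le C\alpha$.*

Thus for $K\ge3$ the logarithmic rate is optimal, and the optimal exponent with $r$ rounds is of order $1/r$.

### 4.3 The Information Cost of a General Target

A trusted curator can announce an estimate of $\psi$ rounded to precision $\alpha$, disclosing $\log(1/\alpha)+O(1)$ nats. To describe the local cost, let $m$ be the maximal rank, over $\{Q\neq0\}$, of the bordered Hessian
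$$B=\begin{pmatrix}0&\nabla\psi^\top\\ \nabla\psi&\nabla^2\psi\end{pmatrix}.$$
This rank is attained almost everywhere. It equals two plus the number of nonzero principal curvatures of a generic level set.

**Theorem 4.5 (Classification).** *Every rational target falls in exactly one of three cases.*

*(a) It is a function of one mean. Then*
$$\mathrm{IC}_\alpha(\psi)=\log(1/\alpha)+O(1).$$

*(b) It is a function of a ratio of two means, but not of one mean. Then*
$$\mathrm{IC}_\alpha(\psi)=\log(1/\alpha)+\tfrac12\log\log(1/\alpha)+O(1).$$

*(c) It has $m\ge3$. Then*
$$\mathrm{IC}_\alpha(\psi)=\big(\tfrac m2+o(1)\big)\log(1/\alpha).$$

*In each case the upper bound is attained by $\epsilon$-LDP protocols in which every user sends one bit.*

**Remark.** The discrimination-free price has $m=2K-1$ (Appendix B.6). Its cost is therefore $(K-\frac12+o(1))\log(1/\alpha)$, which is $K-\frac12$ times that of a curator.

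## 5 Examples & Implications

**Inferring attributes.** Let an observer guess the group with the largest posterior mean of $e_d$. On a new applicant in the cell, the expected accuracy is within $2\sqrt{\operatorname{mmse}(\mathbf e)}$ of the best accuracy possible from $X$ with full knowledge of the population.

**Audits and treatment effects.** Let $\Theta$ be a full-dimensional set of laws on a finite space. By Theorem 4.3, estimating a demographic parity gap reveals the sizes of the groups compared. Estimating a gap in true positive rates reveals $\mathbb P(D=d,Y=1)$ for those groups. Estimating a covariate-adjusted treatment effect reveals the joint law of treatment and covariates, and hence the propensity score.

**What can be concealed.** For $K\ge3$, an unlinked protocol can first estimate $\mathbf e$ and then the single mean $\sum_dp_da_d/\hat e_d$. With the measurements of Appendix A, its likelihood is constant along $K-2$ directions in which $\mathbf e$ is fixed and the $\mu_d$ vary. So the group-specific prices can remain undetermined, although the proxy cannot.

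## 6 Discussion & Conclusion

Whoever sees enough local reports to compute the discrimination-free price can also build the proxy that the price was designed to neutralize. This does not contradict differential privacy, which permits learning about populations. It means that a rule against acquiring proxies cannot be enforced by the choice of local mechanism. The reports must be kept from the insurer by a trusted party or by cryptography. On the positive side, unlinking the reports and adding interaction can slow the disclosure from a polynomial rate to a logarithmic one.

The guarantees are averages over the prior, and we have not tracked how the constants grow with $K$. Nonlinear irreducible denominators, and protocols that securely aggregate small batches of users, remain open.

## A Deferred Algorithms

**Measurements.** Let $T=\operatorname{Cov}_0(\phi)^{-1}\phi$, so that $\mathbb E_\theta T=\theta$. To *measure* a vector $u$ with $|u|\le C$, a fresh user sends $S\in\{\pm1\}$ with $\mathbb E[S\mid Z]=\gamma\langle u,T(Z)\rangle$. The constant $\gamma>0$ is small enough that this is at most $\tanh(\epsilon/2)$ in absolute value. The bit is then $\epsilon$-LDP, $S/\gamma$ is a bounded unbiased estimate of $\langle u,\theta\rangle$, and $J$ increases by exactly $\gamma^2uu^\top$.

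Each algorithm below has mean squared error $O(\alpha^2)$. Replacing $\alpha$ by a constant multiple makes it $\alpha$-accurate.

**Algorithm 1 (linked reports).**

1. Collect $Y$ and a randomized response of $D$ from $\lceil\alpha^{-1}\rceil$ users. Project the unbiased linear estimate of $\theta$ onto $\Theta$ to get $\tilde\theta$.
2. Collect $Y$ and a bit $S$ from $\lceil\alpha^{-2}\rceil$ new users. Given $D=d$, the bit has mean $\gamma\,\partial_{a_d}h^*(\tilde\theta)$ if $Y=1$, and $\gamma\,\partial_{b_d}h^*(\tilde\theta)$ if $Y=0$.
3. Return $h^*(\tilde\theta)+\bar S/\gamma$, where $\bar S$ is the average bit.

**Algorithm 2 (a ratio $\tau=a/e$ of affine functions, with $e\ge e_0>0$ on $\Theta$).** Measuring $\nabla a-t\nabla e$ gives a bounded unbiased estimate of $a(\theta)-te(\theta)$. All iterates are clipped to the interval $\tau(\Theta)$.

*Sequential version.* Start at any $t_1$. For $i\le n=\lceil\alpha^{-2}\rceil$, obtain one estimate $U_i$ at $t=t_i$ and set $t_{i+1}=t_i+U_i/(e_0i)$.

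*Version with $r$ rounds.* Put $\eta=\alpha^{1/r}$. Measure each coordinate $\lceil\eta^{-2}\rceil$ times, project onto $\Theta$ to get $\tilde\theta$, and set $t_1=\tau(\tilde\theta)$. For $j=2,\dots,r$, average $\lceil\eta^{-2j}\rceil$ estimates at $t=t_{j-1}$ and set $t_j=t_{j-1}+\bar U_j/e(\tilde\theta)$.

**Algorithm 3 (a general target).** Let $\Omega$ be the open set where $Q\ne0$, $\nabla\psi\ne0$ and $\operatorname{rank}B=m$. On $\Omega$ put $\nu=\nabla\psi/|\nabla\psi|$. Let $V(x)$ be the kernel of the derivative of $(\psi,\nu)$ at $x$. Let $A(x)$ be the orthogonal projection onto $V(x)^\perp$, which has rank $m-1$.

Fix an integer $q\ge2$ and a compact set $\Theta_0\subset\Omega\cap\Theta$ of prior mass at least $1-1/q$. Put $\eta=\alpha^{1/(2q)}$. Every estimate below may fail with probability $\alpha^2$. By Hoeffding's inequality, error $\delta$ then costs $C\delta^{-2}\log(1/\alpha)$ measurements.

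1. Estimate $\theta$ to error $\eta$, obtaining $x_0$. If $\operatorname{dist}(x_0,\Theta_0)>\eta$, estimate $\theta$ to error $\alpha$, project onto $\Theta$ and return the plug-in value.
2. Otherwise, for $j=1,\dots,2q-1$, let $A_j=A(x_{j-1})$ if $j<q$, and $A_j=\nu(x_{j-1})\nu(x_{j-1})^\top$ if $j\ge q$. Estimate $A_j(\theta-x_{j-1})$ to error $\eta^{j+1}$ by measuring an orthonormal basis of the range of $A_j$. Add this estimate to $x_{j-1}$ to get $x_j$.
3. Return $\psi(x_{2q-1})$ clipped to $\psi(\Theta)$. If an iterate leaves $\Omega$, stop and return any value in $\psi(\Theta)$.

## B Deferred Proofs

Let $\rho$, $\bar\theta$ and $\Sigma$ be the posterior density, mean and covariance. For the target under discussion, write $\hat\psi=\mathbb E[\psi\mid\Pi]$ and $s^2=\operatorname{Var}(\psi\mid\Pi)$. A variable $W$ has a *polynomial tail* if $\mathbb P(W>u)\le Cu^{-c}$. We use four published facts.

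- **(F1)** (Brascamp & Lieb, 1976.) A density $e^{-f}$ on a convex set, with $\nabla^2f\succeq M\succ0$, has covariance at most $M^{-1}$.
- **(F2)** (Lovász & Vempala, 2007.) A log-concave density on $\mathbb R^k$ with mean zero and identity covariance is at least $c_k$ on the centered ball of radius $c_k$.
- **(F3)** (Carbery & Wright, 2001.) For a fixed nonzero polynomial $f$ on $\mathbb R^j$ and $R\ge1$, the set $\{|z|\le R,\ |f(z)|\le\delta\}$ has volume at most $CR^j\delta^c$. In particular, the reciprocal of the absolute value of a nonzero rational function of $\theta$ has a polynomial tail.
- **(F4)** (Chern & Lashof, 1957.) If the Gauss map of a smooth hypersurface has constant rank, the components of its fibers are open subsets of affine subspaces.

### B.1 The Shape of the Posterior

**Lemma B.1.** *Let $g=\nabla\log L(\theta)$, evaluated at the true parameter. For every local protocol:*

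1. *$\Sigma\preceq CJ^{-1}$.*
2. *$\mathbb P(\|g\|_{J^{-1}}>u)\le Ce^{-cu}$.*
3. *There is $\Lambda\ge1$ with a polynomial tail such that $\sup\rho\le\Lambda\sqrt{\det J}$, and $\rho(z)\ge\Lambda^{-1}\sqrt{\det J}$ whenever $\|z-\theta\|_J\le1/\Lambda$.*
4. *If $f$ is a polynomial of bounded degree determined by $\Pi$, the coefficients of $x\mapsto f(\theta+J^{-1/2}x)$ are bounded by $C\Lambda^C\|f\|_{L^2(\rho)}$.*
5. *$I(\theta;\Pi)=\frac12\mathbb E\log\det J+O(1)$.*

*Proof.* Choose a closed $\delta_0$-neighborhood $\Theta'$ of $\Theta$ on which the densities remain bounded away from zero. Since $\ell_{i,t}$ is a conditional expectation of the density, there is $\kappa>0$ such that
$$|v_{i,t}|\le1/\kappa,\qquad 5\kappa\le\ell_{i,t}\le1/\kappa\ \text{ on }\Theta'. \tag{3}$$
By (1), it follows that $c(J-I)\preceq-\nabla^2\log L\preceq CJ$ on $\Theta'$.

**Step 1: Covariance.** Apply (F1) to the density proportional to $\rho(z)e^{-|z|^2/2}$. It is within constant factors of $\rho$, which gives (1) of the lemma.

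**Step 2: Score.** A log-concave density $f$ with mode $z^*$ satisfies $\sqrt{f(z)f(z^*)}\le f((z+z^*)/2)$. Integrating gives $\mathbb E_f\sqrt{f(z^*)/f}\le2^k$.

Apply this to the posterior under the uniform prior on $\Theta'$. That prior dominates ours up to a constant. Hence $U=\log(\max_{\Theta'}L/L(\theta))$ satisfies $\mathbb P(U>u)\le Ce^{-u/2}$. Moving from $\theta$ by $\delta_0J^{-1}g/\|g\|_{J^{-1}}$ stays in $\Theta'$ and increases $\log L$ by at least $\delta_0\|g\|_{J^{-1}}-C$. So $\|g\|_{J^{-1}}\le C(1+U)$, which gives part 2.

**Step 3: Density.** Put $\delta=\min\{\operatorname{dist}(\theta,\partial\Theta),(1+U)^{-1}\}$. Then $1/\delta$ has a polynomial tail. The $J$-ball of radius $\delta$ about $\theta$ lies in $\Theta$, and $\rho\ge c\rho(\theta)$ on it. Therefore
$$\sup\rho\le e^U\rho(\theta)\le Ce^U\delta^{-k}\sqrt{\det J}.$$
In the other direction, split according to whether $\|\theta-\bar\theta\|_J>\lambda$ and use part 1:
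$$\mathbb P\big(\rho(\theta)\le u^{-1}\sqrt{\det J}\big)\le C\lambda^{-2}+C\lambda^k/u .$$
Taking $\lambda=u^{1/(k+2)}$ shows that $\sqrt{\det J}/\rho(\theta)$ has a polynomial tail. This proves part 3.

**Step 4: Consequences.** By part 3,
$$\int_{|x|\le1/\Lambda}f(\theta+J^{-1/2}x)^2\,dx\le\Lambda\|f\|^2_{L^2(\rho)}.$$
Rescaling and equivalence of norms on polynomials give part 4. Part 5 follows from $I(\theta;\Pi)=\mathbb E\log\rho(\theta)+\log\operatorname{vol}\Theta$ and $\mathbb E\log\Lambda\le C$. ∎

We record a consequence for the pricing model. For any random vector $w$,
$$\sum_d\langle\nabla e_d,w\rangle^2=1\ \text{ and }\ \mathbb E\|w\|_J^2\le M\quad\Longrightarrow\quad\operatorname{mmse}(\mathbf e)\ge c/M. \tag{4}$$
Indeed, with probability at least $1/2$, both $\|w\|_J^2\le4M$ and $\Lambda\le C$. On that event, Cauchy–Schwarz gives $\sum_d\|\nabla e_d\|_{J^{-1}}^2\ge1/(4M)$. Now apply part 4 to $f=e_d-\mathbb E[e_d\mid\Pi]$.

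### B.2 Theorem 4.1 Proof

**Step 1: Disclosure.** In a linked protocol, each $\ell_i$ depends only on $a$ or only on $b$. The posterior is therefore a product, and the top eigenvalue $\lambda$ of $\Sigma$ has a unit eigenvector $u$ lying in one block. The Hessians of $h^*$ in $a$ and in $b$ are diagonal, with entries $-2p_db_d/e_d^3$ and $2p_da_d/e_d^3$. Thus $\partial_u^2h^*$ has constant sign and absolute value at least $c$ on $\Theta$.

By (F2),
$$\int_{|x|\le c_k}\big(h^*(\bar\theta+\Sigma^{1/2}x)-\hat h^*\big)^2\,dx\le Cs^2. \tag{5}$$
At every $|x|\le c_k/2$, the function being squared has a second difference, with step $c_ku/2$, of absolute value at least $c\lambda$. Hence $\lambda\le Cs$, and $\operatorname{mmse}(\mathbf e)\le C\,\mathbb Es\le C\alpha$.

**Step 2: Sharpness.** Use Algorithm 1. The price is homogeneous of degree zero in $(a,b)$. By Euler's identity, the conditional mean of the output is the first-order Taylor approximation of $h^*(\theta)$ at $\tilde\theta$. The mean squared error is at most $C\alpha^2+C\mathbb E|\tilde\theta-\theta|^4\le C\alpha^2$.

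Since $K\ge3$, the $a$-block contains a unit vector $w$ with $\sum_dw_d=0$ and $\sum_dw_d\,\partial_{a_d}h^*(\tilde\theta)=0$. Every second-round likelihood is constant along $w$. So $\|w\|_J^2\le C/\alpha$, and (4) applies. ∎

### B.3 Lemma 4.2 Proof

If $P_z$ were a probability distribution, we could compare $L(\theta)$ with $L(z)$, which has mean one under $\mathbb P_0$. In general the factors $\ell_i(z)$ can be negative. We stop each factor before that happens, and show that few factors need to be stopped.

Only $|z|\le CR$ matters, since $J\succeq I$. Fix a $\kappa^2$-net $\mathcal N$ of this ball, with $|\mathcal N|\le CR^k$. If $y\in\mathcal N$ is nearest to $z$, then $|\ell_{i,t}(z)-\ell_{i,t}(y)|\le\kappa$ by (3).

**Step 1: Flags.** Fix $y\in\mathcal N$. We refine the protocol so that an unflagged user always has $\ell_{i,t}(y)>2\kappa$, and a user has $\ell_{i,t}(y)=2\kappa$ at the moment she is flagged. Initially $\ell_{i,0}(y)=1$ and nobody is flagged.

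Suppose an unflagged user speaks at time $t+1$. Let $x=\ell_{i,t}(y)-2\kappa>0$, and let $x'$ be the value after her message. Since $\mathbb E_0[x'\mid\mathcal F_t]=x$, the number $\omega=x/\mathbb E_0[x'_+\mid\mathcal F_t]$ lies in $(0,1]$.

She draws her message privately. If $x'>0$, she publishes it at once with probability $\omega$. In all other cases she first publishes "flag", and publishes the message in a further step. Then
$$\mathbb E_0[x'\mathbf 1_{\rm flag}\mid\mathcal F_t]=x-\omega\,\mathbb E_0[x'_+\mid\mathcal F_t]=0,$$
so her factor at $y$ equals $2\kappa$ when the flag appears.

The refinement is a local protocol. Its flags are a randomization of the original transcript, so the final $\ell_i$, $L$ and $J$ are unchanged. Generate the flags for all $y\in\mathcal N$ independently given $\Pi$.

**Step 2: A positive martingale.** For $z$ with nearest net point $y$, let $w_i$ be the value of $\ell_{i,t}(z)$ when $i$ is flagged, or its final value if she is never flagged. Then $w_i\ge\kappa$. The stopped factors are bounded $\mathbb P_0$-martingales, and only the speaker's factor moves at each step. Hence $W(z)=\prod_iw_i$ satisfies
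$$W(z)>0,\qquad\mathbb E_0W(z)=1 .$$

**Step 3: Counting flags.** Fix $\theta$. Under $\mathbb P_\theta$, both $1/\ell_{i,t}(\theta)$ and $\ell_{i,t}(y)/\ell_{i,t}(\theta)$ are martingales, being conditional expectations of functions of $Z_i$. Therefore
$$\xi_{i,t}=\frac{(3\kappa-\ell_{i,t}(y))_+}{\ell_{i,t}(\theta)}$$
is a submartingale. It lies in $[0,M/2]$ for some $M=CR$, and it is at least $\kappa^2$ at the flag time $t_i$. The process
$$\prod_{i:\,t_i\le t}\frac{1-\xi_{i,t}/M}{1-\xi_{i,t_i}/M}$$
is thus a nonnegative supermartingale starting at one.

If $F_y$ users are flagged, its final value is at least $\exp\{(\kappa^2F_y-2\sum_i\xi_i)/M\}$. By Markov's inequality, except with probability $e^{-R}$,
$$\kappa^2F_y\le2\sum_i\xi_i+MR. \tag{6}$$
Let $G$ be the event that (6) holds for all $y\in\mathcal N$ and that $\|g\|_{J^{-1}}\le R$. By Lemma B.1, $\mathbb P(G^c)\le CR^ke^{-R}+Ce^{-cR}\le CR^{-2}$.

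**Step 4: Comparing likelihoods.** Suppose that $G$ holds and $\|z-\theta\|_J\le R$. Put $x_i=\ell_i(z)/\ell_i(\theta)-1$. Then
$$\sum_ix_i^2\le CR^2,\qquad\sum_ix_i=\langle g,z-\theta\rangle\ge-R^2 .$$
If $\xi_i>0$, then $\ell_i(\theta)-\ell_i(z)\ge\kappa+(3\kappa-\ell_i(y))$, which implies $\xi_i\le Cx_i^2$. So (6) gives $F_y\le CR^2$.

For an unflagged user, $w_i/\ell_i(\theta)=1+x_i\ge\kappa^2$, so its logarithm is at least $x_i-Cx_i^2$. For a flagged user, the logarithm is at least $2\log\kappa\ge x_i-x_i^2-C$. Summing over users gives
$$L(\theta)\le e^{CR^2}W(z).$$

The joint law of the parameter, transcript and flags is $L(\theta)\,d\mathbb P_0\,d\theta/\operatorname{vol}\Theta$. The left side of (2) is therefore at most
$$Ce^{CR^2}\,\mathbb E_0\Big[W(z)\sqrt{\det J}\;\operatorname{vol}\{\theta:\|z-\theta\|_J\le R\}\Big]\le Ce^{CR^2}R^k .$$
This proves (2).

**Step 5: One round.** Now let $t=0,\dots,r$ index rounds, with corresponding $\mathcal F_t$, $J_t$, $\rho_t$ and $\bar\theta_t$. The matrices $J_t$ increase. Condition on $\mathcal F_{t-1}$ and put $\bar J=\mathbb E_0[J_t\mid\mathcal F_{t-1}]$. Given $\theta$, the new $v_i$ are independent, and (3) gives $c\bar J\preceq\mathbb E_\theta J_t\preceq C\bar J$.

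For a fixed matrix $H\succ0$,
$$\mathbb E\det(H+vv^\top)=\det H\,\big(1+\operatorname{tr}(H^{-1}\mathbb Evv^\top)\big)\le\det(H+\mathbb Evv^\top).$$
Applying this to one user at a time gives $\mathbb E_\theta\det J_t\le C\det\bar J$.

If $|z-\theta|\le3R$, the terms $\langle v_i,z-\theta\rangle^2/R^2$ are bounded. Using $e^{-x}\le1-cx$ on a bounded interval, and then Markov's inequality,
$$\mathbb P_\theta(\|z-\theta\|_{J_t}\le3R)\le C\exp(-c\|z-\theta\|^2_{\bar J}/R^2).$$
If $|z-\theta|>3R$, the probability is zero. Cauchy–Schwarz and integration over $\theta$ yield
$$\mathbb E\big[\sqrt{\det J_t}\,\mathbf 1\{\|z-\theta\|_{J_t}\le3R\}\mid\mathcal F_{t-1}\big]\le CR^k\sup\rho_{t-1}. \tag{7}$$

**Step 6: Iteration.** Let $G$ be the event that, for all $t\le r$,
$$\|\theta-\bar\theta_t\|_{J_t}\le R\quad\text{and}\quad\sup\rho_t\le R^{C_1}\sqrt{\det J_t}.$$
For a large constant $C_1$, Lemma B.1 gives $\mathbb P(G^c)\le CrR^{-2}$.

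Let $\mathcal E_t\in\mathcal F_t$ be the event that, for all $j\le t$, both $\|z-\bar\theta_j\|_{J_j}\le2R$ and $\sup\rho_j\le R^{C_1}\sqrt{\det J_j}$. On $\mathcal E_t$, the posterior probability of $\|z-\theta\|_{J_t}\le3R$ is at least $1/2$. So (7) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_t}\sqrt{\det J_t}\big]\le R^C\,\mathbb E\big[\mathbf 1_{\mathcal E_{t-1}}\sqrt{\det J_{t-1}}\big].$$
Finally, $J_0=I$, and monotonicity of $J_t$ gives $G\cap\{\|z-\theta\|_J\le R\}\subset\mathcal E_r$. ∎

### B.4 Theorem 4.3 Proof

Put $\sigma=\|\nabla e\|_{J^{-1}}$, so that $\sigma\le C$. Lemma B.1 gives $\operatorname{mmse}(e)\le C\mathbb E\sigma^2$. Let $H$ be the hyperplane $\{e=0\}$. Then $Q$ vanishes on $H$, while $N$ does not vanish identically there.

Take $G$ from Lemma 4.2, and let $\Phi$ denote the corresponding bound, $e^{CR^2}$ or $R^{Cr}$. Choose $C_1$ with $\mathbb P(\Lambda>R^{C_1})\le CR^{-2}$, and define
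$$\mathcal E=G\cap\Big\{s\le\alpha R,\ \ \Lambda\le R^{C_1},\ \ \sigma\ge\tfrac2R\max_\Theta|e|\Big\}.$$
Since $\mathbb P(s>\alpha R)\le R^{-2}$,
$$\mathbb E\sigma^2\le C\big(R^{-2}+\mathbb P(G^c)+\mathbb P(\mathcal E)\big). \tag{8}$$

**Step 1: The enlarged posterior meets $H$.** On $\mathcal E$, the $J$-distance from $\theta$ to $H$ is $|e(\theta)|/\sigma\le R/2$. So the section
$$H_\theta=\{z\in H:\|z-\theta\|_J\le R\}$$
contains a translate of the image under $J^{-1/2}$ of a unit $(k-1)$-dimensional ball. All singular values of $J^{-1/2}$ are at most one. Hence $H_\theta$ has $(k-1)$-dimensional volume at least $c/\sqrt{\det J}$.

**Step 2: The section lies in a small fixed set.** The polynomial $f=N-\hat\psi Q$ has $\|f\|_{L^2(\rho)}\le Cs$. On $\mathcal E$, part 4 of Lemma B.1 gives $|f|\le\alpha R^C$ on the $J$-ball of radius $R$ about $\theta$. Since $f=N$ on $H$,
$$H_\theta\subset H_0:=\{z\in H:\ |z|\le CR,\ |N(z)|\le\alpha R^C\}.$$
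The set $H_0$ is deterministic. By (F3), its $(k-1)$-dimensional volume is at most $\alpha^cR^C$.

**Step 3: Conclusion.** Integrate Lemma 4.2 over $z\in H_0$. By Steps 1 and 2,
$$c\,\mathbb P(\mathcal E)\le\Phi\,\alpha^cR^C .$$
For a general protocol, take $R^2=c'\log(1/\alpha)$ with $c'$ small. Then (8) gives $\mathbb E\sigma^2\le C/\log(1/\alpha)$.

For $r$ rounds, take $R=\alpha^{-c'/r}$, which gives $\mathbb E\sigma^2\le Cr\alpha^{2c'/r}$. If this $R$ is below the threshold of Lemma 4.2, the same bound follows from $\sigma\le C$. ∎

### B.5 Corollary 4.4 Proof

**Part 1.** Write $h^*=N/Q$ with $Q=\prod_de_d$. On $\{e_d=0\}$ we have $N=p_da_d\prod_{d'\ne d}e_{d'}$, which is not identically zero. Apply Theorem 4.3 to each $e_d$.

**Part 2.** We first analyze Algorithm 2. Let $w$ be any bounded vector, possibly depending on $\theta$, that is orthogonal to $\nabla a-\tau\nabla e$. A measurement at $t$ adds at most $C(t-\tau)^2$ to $\|w\|_J^2$.

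In the sequential version, $U_i$ has conditional mean $e(\theta)(\tau-t_i)$. Hence
$$\mathbb E(t_{i+1}-\tau)^2\le(1-2/i)\,\mathbb E(t_i-\tau)^2+C/i^2 .$$
By induction $\mathbb E(t_i-\tau)^2\le C/i$, and so
$$\mathbb E\|w\|_J^2\le C\log(1/\alpha). \tag{9}$$

In the $r$-round version,
$$|t_j-\tau|\le C|t_{j-1}-\tau|\,|\tilde\theta-\theta|+C|\zeta_j|,$$
where $\zeta_j$ is the sampling error of $\bar U_j$. In each fixed $L^p$ norm, $\zeta_j$ is $O(\eta^j)$ and $\tilde\theta-\theta$ is $O(\eta)$. Hölder's inequality gives $\mathbb E(t_j-\tau)^2\le C_r\eta^{2j}$. Therefore $\mathbb E\|w\|_J^2\le C_r\eta^{-2}=C_r\alpha^{-2/r}$.

Now run the algorithm for each $\mu_d=a_d/e_d$ on separate users, and combine the results with weights $p_d$. Since $K\ge3$, there is a unit vector $u\in\mathbb R^K$ with $\sum_du_d=\sum_d\mu_du_d=0$. Let $w$ have $a$-coordinates $\mu_du_d$ and $b$-coordinates $(1-\mu_d)u_d$. This vector is tangent to the model, satisfies $\langle\nabla e_d,w\rangle=u_d$, and is orthogonal to every $\nabla a_d-\mu_d\nabla e_d$. Both claims follow from (4).

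**Part 3.** Put $e=e_1$, $p=p_1$, $y=a_1-\mu e$ and $t=\hat h^*-\mu$. Since $h^*-\mu$ has constant sign on $\Theta$, we have $|t|\ge c$. Consider the quadratic
$$f=(p-e)y-te(1-e)=e(1-e)(h^*-\hat h^*).$$
As a quadratic form in $(1,e,y)$, it has bounded entries and determinant $tp(1-p)/4$. It is therefore uniformly definite on some two-dimensional subspace of $\mathbb R^3$. That subspace meets every plane through the origin in a line, so the restriction of the form to any such plane has norm at least $c$.

Let $\lambda$ be the top eigenvalue of $\Sigma$, with unit eigenvector $u$. Inequality (5) holds for any protocol. It shows that $f(\bar\theta+\Sigma^{1/2}x)$ has coefficients $O(s)$. Thus the form has norm $O(s/\lambda)$ on the plane spanned by $(1,\bar\theta)$ and $(0,u)$, written in these coordinates. So $\lambda\le Cs$, and $\operatorname{mmse}(\mathbf e)\le C\alpha$. ∎

### B.6 Theorem 4.5 Proof

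**Step 1: The three cases.** Targets of types (a) and (b) have flat level sets, so $m=2$. Conversely, suppose that $m=2$. If $k=1$ we are in case (a), so let $k\ge2$, and take $N,Q$ coprime.

The level sets in $\Omega$ are flat. So for infinitely many $t$, the polynomial $N-tQ$ vanishes on a hyperplane $H_t$, and these hyperplanes are distinct. Homogenize $N$ and $Q$ to the larger of their degrees. They remain coprime, so their common projective zero set contains only finitely many subspaces of codimension two. Each intersection $H_t\cap H_{t_0}$ is one of them. Hence infinitely many $H_t$ contain the same subspace $\{a=e=0\}$, where $a,e$ are linearly independent affine functions.

The rational form $d\psi\wedge(e\,da-a\,de)$ vanishes on infinitely many hyperplanes, and so vanishes identically. Thus $\psi=F(a/e)$, and restricting to a line shows that $F$ is rational.

Since $Q$ vanishes on $\{a=e=0\}$, the convex set $(a,e)(\Theta)$ misses the origin. After a linear change of $(a,e)$, we may assume $e>0$ on $\Theta$. If $\nabla a$ and $\nabla e$ are dependent, we are in case (a). Otherwise the level sets are not parallel, and we are in case (b). In both cases $F$ has no pole on the range of $\tau=a/e$, so it is Lipschitz there.

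**Step 2: Lower bounds in (a) and (c).** Apply part 4 of Lemma B.1 to $N-\hat\psi Q$, and divide by $Q$. Since $J\succeq I$, we get at the true $\theta$
$$\|\nabla\psi\|_{J^{-1}}+\|J^{-1/2}\nabla^2\psi\,J^{-1/2}\|\le C\Lambda^Cs. \tag{10}$$
So $B=M\tilde BM$, with $M=\operatorname{diag}(1,J^{1/2})$ and $\|\tilde B\|\le C\Lambda^Cs$. The eigenvalues of $M$ are at least one. Taking $m$-th exterior powers therefore gives
$$\|{\wedge^m}B\|\le(C\Lambda^Cs)^m\det J .$$
By (F3), $\mathbb E\log\|{\wedge^m}B\|\ge-C$. Also $\mathbb E\log\Lambda\le C$ and $\mathbb E\log s\le\log\alpha$. Part 5 of Lemma B.1 now gives
$$I(\theta;\Pi)\ge\tfrac m2\log(1/\alpha)-C .$$

**Step 3: Lower bound in (b).** We have the identity
$$\tau(\bar\theta)-\tau(\theta)=\frac{e(\theta)}{e(\bar\theta)}\,\langle\nabla\tau(\theta),\bar\theta-\theta\rangle .$$
With (10), it gives
$$|\tau(\bar\theta)-\tau(\theta)|\le C\Lambda^Cs\,\|\bar\theta-\theta\|_J/|F'(\tau)| .$$
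The right side divided by $\alpha$ has a polynomial tail, and $\tau$ is bounded. So $\operatorname{mmse}(\tau)\le C\alpha^c$. Theorem 4.3, applied to $\tau$, gives $\mathbb E\|\nabla e\|^2_{J^{-1}}\le C/\log(1/\alpha)$.

Since $J\succeq I$,
$$|\nabla\psi\wedge\nabla e|\le\sqrt{\det J}\;\|\nabla\psi\|_{J^{-1}}\|\nabla e\|_{J^{-1}} .$$
The left side is not identically zero. Take logarithms and expectations, and use (F3), (10) and Jensen's inequality. This yields
$$I(\theta;\Pi)\ge\log(1/\alpha)+\tfrac12\log\log(1/\alpha)-C .$$

**Step 4: Upper bounds in (a) and (b).** In (a), measure the relevant direction $O(\alpha^{-2})$ times, so that $\det J\le C\alpha^{-2}$.

In (b), use the sequential version of Algorithm 2. All its measurements lie in the plane spanned by $\nabla a$ and $\nabla e$. Let $w$ be a unit vector in that plane orthogonal to $\nabla a-\tau\nabla e$. Hadamard's inequality gives $\det J\le C\alpha^{-2}\|w\|_J^2$. Conclude by (9), Jensen's inequality and part 5 of Lemma B.1.

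**Step 5: Local geometry in (c).** We analyze Algorithm 3, with constants now depending on $q$. Suppose that all its estimates succeed and that it runs step 2. Then $\theta$ is within $2\eta$ of $\Theta_0$. Each update is an orthogonal projection of $\theta-x_{j-1}$ plus a small error, so $|x_j-\theta|\le C\eta$ for all $j$. For small $\alpha$, all points considered below lie in a fixed compact subset of $\Omega$.

By (F4), the fiber of $(\psi,\nu)$ through $\theta$ coincides near $\theta$ with $\theta+V(\theta)$. The maps $\psi$, $\nu$ and $A$ are constant on it. Put
$$\Delta(x)=|A(\theta)(x-\theta)|,\qquad\Delta_0(x)=|\langle\nu(\theta),x-\theta\rangle|\le\Delta(x).$$
Let $x'$ be the point of the fiber nearest to $x$. Taylor expansion at $x'$ gives, for unit $u\in V(\theta)$,
$$\|A(x)-A(\theta)\|+|\nu(x)-\nu(\theta)|\le C\Delta(x), \tag{11}$$
$$|\psi(x)-\psi(\theta)|+|\langle\nu(x),u\rangle|\le C\big(\Delta_0(x)+\Delta(x)^2\big). \tag{12}$$
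For the second term in (12), note that $\langle\nabla\psi,u\rangle$ vanishes at $x'$, and that its gradient $\nabla^2\psi(x')u$ is parallel to $\nu(\theta)$.

**Step 6: Accuracy in (c).** For $j<q$, use the identity $A(\theta)(I-A_j)=(A(\theta)-A_j)(I-A_j)$ and (11) to get
$$\Delta(x_j)\le C\eta\,\Delta(x_{j-1})+\eta^{j+1}.$$
Hence $\Delta(x_j)\le C\eta^{j+1}$ for $j<q$, and in particular $\Delta(x_{q-1})\le C\sqrt\alpha$.

For $j\ge q$, write $x=x_{j-1}$. Split $\theta-x$ into its components in $V(\theta)$ and $V(\theta)^\perp$. By (11) and (12),
$$\langle\nu(x),\theta-x\rangle=\langle\nu(\theta),\theta-x\rangle+O\big(\eta\Delta_0(x)+\Delta(x)^2\big).$$
Also $\langle\nu(x),\nu(\theta)\rangle=1-O(\Delta(x)^2)$. It follows that
$$\Delta(x_j)\le C\Delta(x)+\eta^{j+1},\qquad\Delta_0(x_j)\le C\big(\eta\Delta_0(x)+\Delta(x)^2\big)+\eta^{j+1}.$$
By induction, $\Delta(x_j)\le C\sqrt\alpha$ and $\Delta_0(x_j)\le C\eta^{j+1}$ for $q\le j\le2q-1$. By (12), the output has error $O(\alpha)$. Failed estimates have probability $O(\alpha^2)$ and cause bounded error.

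**Step 7: Information in (c).** Choose an orthonormal basis consisting of $\nu(\theta)$, another $m-2$ vectors in $V(\theta)^\perp$, and a basis of $V(\theta)$. Round $j$ uses $C\eta^{-2j-2}\log(1/\alpha)$ measurements. By (11), (12) and Step 6, the measured vectors have components $O(\eta^j)$ in $V(\theta)$. For $j\ge q$, their components orthogonal to $\nu(\theta)$ are $O(\sqrt\alpha)$.

Up to a factor $C\log(1/\alpha)$, the three kinds of diagonal entries of $J$ are therefore at most $\alpha^{-2}$, $\alpha^{-1}$ and $\eta^{-2}$. Hadamard's inequality gives
$$\tfrac12\log\det J\le\Big(\frac m2+\frac k{2q}+o(1)\Big)\log(1/\alpha).$$
The remaining executions have probability at most $1/q+O(\alpha^2)$. On them, $\frac12\log\det J\le(k+o(1))\log(1/\alpha)$. Apply part 5 of Lemma B.1, let $\alpha\to0$, and then let $q\to\infty$. ∎

**The rank for $h^*$.** Take $\mathbf e$ close to, but different from, $(p_d)$, and take $a_d\propto e_d^2/p_d$. At this point $\partial_{b_d}h^*=-p_da_d/e_d^2$ is constant in $d$, while $\partial_{a_d}h^*=p_d/e_d+\partial_{b_d}h^*$ is not. The tangent space of the level set is thus the sum of the $b$-block and a hyperplane in the $a$-block. The Hessian is positive definite on the first summand and negative definite on the second, so it is nonsingular on their sum. Hence $m=2+(2K-3)=2K-1$.
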